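\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\BReg}{\mathrm{BayesRegret}}

\title{\textbf{TS-UCB: One Short Regret Proof for Any Number of Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TS-UCB, due to Baek and Farias, is a bandit policy that scores each arm using a
confidence radius and the average optimal reward of $m$ posterior samples. It has
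near-optimal Bayes regret in the $K$-armed and linear models, with bounds that do
not depend on $m$. The known proof treats small and large $m$ by different
arguments and then balances the two. We give one argument for all $m$. It rests on
a deterministic inequality: the score of the chosen arm is at most a weighted
average of the standardized errors of the samples. Jensen's inequality turns this
into both regret bounds. The proof is self-contained, has no failure events and no
case analysis, and gives slightly smaller bounds than the original.
\end{abstract}

\section{Introduction}

Our subject is regret analysis for Bayesian bandits. An agent repeatedly chooses
among actions whose mean rewards are drawn from a known prior, and is compared with
an agent who knows those means.

Thompson sampling (TS) \citep{thompson} plays the best action for one sample from
the posterior. \citet{bf} proposed a different use of such samples, called TS-UCB.
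It averages the optimal rewards of $m$ samples to form a target, and plays the
action whose estimated reward falls short of the target by the fewest confidence
radii. They report lower regret than TS in experiments, with a further small gain
from larger $m$, and they prove regret bounds that hold uniformly in $m$.

\medskip\noindent\textbf{This Paper: }
Uniformity in $m$ accounts for most of the length of their proof. For large $m$,
they compare TS-UCB with TS and control the sampling error of the target by its
variance, at a cost of order $T^{3/2}/\sqrt{m}$ over $T$ steps. For small $m$, they
use optimism and a union bound over the samples, at a cost of $m/T^2$. They then
take the better of the two estimates.

We compare the chosen action with the $m$ actions that are optimal for \emph{the
same samples that formed the target}. When these $m$ comparisons are added, the
sampling error cancels exactly, so there are no regimes to separate.

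\medskip\noindent\textbf{Our Contributions: }
We prove both main theorems of \citet{bf}, for the same policy and under the same
assumptions. For every $m\ge1$:

\smallskip
\emph{With $K$ arms, TS-UCB has Bayes regret at most $K+4\sqrt{3KT\log T}$.}

\smallskip
\emph{With linear rewards and unit features in $\R^d$, it has Bayes regret
$O(d\sqrt{T}\log T)$.}

\smallskip\noindent
The explicit bounds, in Theorems~\ref{thm:K} and~\ref{thm:lin}, are smaller than
the original ones for all values of the parameters.

The original analysis consists of two propositions, six lemmas and a corollary, and
it imports a confidence bound and two bounds on sums of radii. Here the part that
concerns TS-UCB is one summation (Lemma~\ref{lem:avg}) followed by Jensen's
inequality (Proposition~\ref{prop:main}). It does not use the TS policy, a variance
estimate, a confidence event, or independence of the samples. One standard lemma on
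least squares supplies the concentration for both models, and we include its proof.

\subsection{Related Literature}

The closest work is \citet{bf}, whose results we number as in the arXiv version.
We know of no other proof of their theorems for general $m$. We keep their
factorization of regret into a score times a radius, which they adapted from
information-directed sampling \citep{rvr18}, and their use of the ratio between the
largest and smallest radius. Their Lemma~2 says that no randomized action has a
smaller score than the best single action, and they apply it to the TS
distribution. Our summation amounts to the same comparison with the empirical
distribution of the sampled maximizers. That choice, and the cancellation it
produces, is the new step. The exchange of the true parameter for a posterior
sample is from \citet{rvr14}.

The same score has been studied in Gaussian process optimization. \citet{wzj} bound
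regret by the largest score times a bound on the sum of posterior standard
deviations, and leave the largest score in their bound. \citet{takeno} and
\citet{renli} analyze targets formed from a single sample. The case $m=1$ of our
Lemma~\ref{lem:avg} appears in the proof of \citet{renli}, and \citet{takeno} avoid
failure events by bounding a moment of the score. \citet{zheng} uses the largest
standardized error of one sample directly as a UCB coefficient. These single-sample
arguments do not extend to $m$ samples by averaging: the minimal score is
\emph{concave} in the target, so Jensen's inequality points the wrong way. Taking a
maximum over the samples instead gives a bound that grows with $m$.

The remaining tools are classical. Lemma~\ref{lem:std} consists of the method of
mixtures \citep{dkl,aps} and the elliptical potential bound \citep{dhk,aps}. We
bound an expected maximum through a convex function in the usual way
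\citep[see][Section~2.5]{blm}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:alg} recalls the
policy and states the theorems. Section~\ref{sec:outline} lays out the steps of the
analysis, all of which are proved in Appendix~\ref{app:proofs}.

\section{Model}\label{sec:model}

We work in the setting of \citet{bf}. A parameter $\theta$ is drawn from a known
prior, and each action $a$ in a compact set $\cA$ has mean reward $f_\theta(a)$. At
step $t$ the agent sees a set $\cA_t\subseteq\cA$, which may be random, chooses
$A_t\in\cA_t$, and receives
\[
R_t=f_\theta(A_t)+\eta_t .
\]
The history $H_t$ consists of $\cA_t$ and all earlier action sets, actions and
rewards. In both models below the noise is $r$-sub-Gaussian for some $r>0$:
\begin{equation}\label{eq:noise}
\E\bigl[e^{\lambda\eta_t}\mid\theta,H_t,A_t\bigr]\le e^{\lambda^2r^2/2}
\qquad\text{for all }\lambda\in\R .
\end{equation}
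For a parameter value $\vartheta$, let $A_t^*(\vartheta)$ maximize $f_\vartheta$
over $\cA_t$. The Bayes regret is
\[
\BReg(T)=\sum_{t=1}^T\E\bigl[f_\theta(A_t^*(\theta))-f_\theta(A_t)\bigr].
\]
As usual, the optimizers that define $A_t^*$ and the policy are assumed to exist
and to be chosen measurably. We write $\|x\|_V=\sqrt{x^\top Vx}$ and
$z_+=\max\{z,0\}$.

\subsection{K-armed Bandit}
Here $\cA_t=\cA=\{1,\dots,K\}$ and $f_\theta(a)=\theta_a$, with an arbitrary prior
on $[0,1]^K$. Rewards lie in $[0,1]$, and $T\ge K$. Hoeffding's lemma
\citep{hoeffding} states that a centered variable $\eta$ with values in an interval
of length one satisfies $\E e^{\lambda\eta}\le e^{\lambda^2/8}$. Thus
\eqref{eq:noise} holds with $r=1/2$.

\subsection{Linear Bandit}
Here $f_\theta(a)=\langle\theta,X(a)\rangle$ for known features $X(a)\in\R^d$ with
$\|X(a)\|_2\le L$. The prior is supported on $\|\theta\|_2\le S$, and
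\eqref{eq:noise} is assumed. \citet{bf} also require $S\le\sqrt d$, $r\ge1$ and
$|f_\theta|\le1$. Our explicit bound does not need these three conditions.

\section{Algorithm}\label{sec:alg}

TS-UCB uses an estimate $\hmu_t(a)$ and a width $w_t(a)>0$, both determined by
$H_t$. At step $t$ it draws $\ttheta_{t,1},\dots,\ttheta_{t,m}$ independently from
the posterior and computes
\[
a_{t,i}=A_t^*(\ttheta_{t,i}),\qquad
\tf_{t,i}=f_{\ttheta_{t,i}}(a_{t,i}),\qquad
\tf_t=\frac1m\sum_{i=1}^m\tf_{t,i}.
\]
It then plays an action of minimal score:
\begin{equation}\label{eq:rule}
A_t\in\argmin_{a\in\cA_t}\Psi_t(a),\qquad
\Psi_t(a)=\frac{\tf_t-\hmu_t(a)}{w_t(a)} .
\end{equation}
In \citet{bf} the denominator is a confidence radius, equal to $w_t(a)$ times a
positive factor that is the same for all actions. As they observe, this factor has
no effect on the policy, so we omit it. The only property of the samples that we
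use is that
\begin{equation}\label{eq:match}
(H_t,\ttheta_{t,i})\ \text{ has the same law as }\ (H_t,\theta)
\qquad\text{for each } i .
\end{equation}

\subsection{K-armed Bandit}
The first $K$ steps try each arm once. Afterwards, with $N_t(a)$ the number of
plays of $a$ before step $t$, rule \eqref{eq:rule} is applied with
\begin{equation}\label{eq:K}
\hmu_t(a)=\frac{1}{N_t(a)}\sum_{s<t:\,A_s=a}R_s,\qquad
w_t(a)=\frac1{\sqrt{N_t(a)}} .
\end{equation}

\begin{theorem}\label{thm:K}
In the $K$-armed model, for every $m\ge1$, TS-UCB with \eqref{eq:K} satisfies
\[
\BReg(T)\le K+4\sqrt{KT\log(KT^2)}\le K+4\sqrt{3KT\log T}.
\]
\end{theorem}

This implies Theorem~1 of \citet{bf}, whose bound is the last expression plus
$3\sqrt T+T^{-2}$.

\subsection{Linear Bandit}
The estimate is ridge regression on the data available before step $t$. Put
$V_t=I+\sum_{s<t}X(A_s)X(A_s)^\top$ and
$\hat\theta_t=V_t^{-1}\sum_{s<t}R_sX(A_s)$. Rule \eqref{eq:rule} is applied at
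every step with
\begin{equation}\label{eq:lin}
\hmu_t(a)=\langle\hat\theta_t,X(a)\rangle,\qquad w_t(a)=\|X(a)\|_{V_t^{-1}} .
\end{equation}

\begin{theorem}\label{thm:lin}
In the linear model, suppose $\|X(a)\|_2=1$ for all $a\in\cA$. For every $m\ge1$,
TS-UCB with \eqref{eq:lin} satisfies
\[
\BReg(T)\le\sqrt{8Td\log(1+T/d)}\,
\Bigl(S+r\sqrt{3\log T+d\log(1+T/d)}\Bigr).
\]
\end{theorem}

Under the same norm assumption, Theorem~2 of \citet{bf} gives the bound
$B+T^{-2}+12\sqrt{2T}$, where
\[
B=8\sqrt{Td\log(1+TL/d)}\,\Bigl(S+r\sqrt{6\log T+d\log(1+T/d)}\Bigr).
\]
Unit norms force $L\ge1$, so our bound is at most $B/\sqrt8$ and implies theirs.
For $S\le\sqrt d$ and fixed $r$ it is $O(d\sqrt T\log T)$.
Appendix~\ref{app:norm} shows that the norm assumption can be relaxed, but cannot
simply be deleted from a bound that is uniform in $m$.

\section{Outline of Regret Analysis}\label{sec:outline}

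We start with two known facts, which hold under any policy.

\begin{lemma}\label{lem:std}
Assume \eqref{eq:noise}. Let $x_s\in\R^d$ be a function of $A_s$ with
$\|x_s\|_2\le1$, and put $V_t=I+\sum_{s<t}x_sx_s^\top$ and
$G_t=\sum_{s<t}\eta_sx_s$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\exp\bigl(\|G_t\|_{V_t^{-1}}^2/(2r^2)\bigr)\le\bigl(1+(t-1)/d\bigr)^{d/2}$
for every $t$;
\item $\sum_{t=1}^T\|x_t\|_{V_t^{-1}}\le\sqrt{2Td\log(1+T/d)}$ on every sample path.
\end{enumerate}
\end{lemma}

Define the \emph{standardized error} of a parameter value $\vartheta$ at step $t$ by
\[
Z_t(\vartheta)=\sup_{a\in\cA}\frac{|f_\vartheta(a)-\hmu_t(a)|}{w_t(a)} .
\]
Lemma~\ref{lem:std}(a) will control $Z_t(\theta)$, and hence, by \eqref{eq:match},
each $Z_t(\ttheta_{t,i})$. The next lemma transfers this control to the score. It
holds for every realization of the history and the samples.

\begin{lemma}\label{lem:avg}
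The action chosen by \eqref{eq:rule} satisfies
\[
\Psi_t(A_t)\le\sum_{i=1}^m p_{t,i}\,Z_t(\ttheta_{t,i}),
\qquad\text{where}\quad
p_{t,i}=\frac{w_t(a_{t,i})}{\sum_{j=1}^m w_t(a_{t,j})}.
\]
\end{lemma}

If the widths are within a factor $\rho$ of one another, then each of the $m$
weights is at most $\rho/m$. An exponential moment of the weighted average is
therefore at most $\rho$ times that of a single term. This is how $m$ disappears,
and why $\rho$ enters the following bound only through its logarithm.

\begin{proposition}\label{prop:main}
Let $\cT\subseteq\{1,\dots,T\}$ be a fixed nonempty set of steps at which
\eqref{eq:rule} is used. Let $\phi(z)=\exp\bigl((z-b)_+^2/c^2\bigr)$ with $b\ge0$
and $c>0$. Suppose that, for constants $\rho$, $W$ and $M$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $w_t(a)\le\rho\,w_t(a')$ for all $t\in\cT$ and $a,a'\in\cA$;
\item $\sum_{t\in\cT}w_t(A_t)\le W$ on every sample path;
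\item $\E\,\phi(Z_t(\theta))\le M$ for all $t\in\cT$.
\end{enumerate}
Then the steps in $\cT$ contribute at most
$2W\bigl(b+c\sqrt{\log(\rho TM)}\bigr)$ to the Bayes regret.
\end{proposition}

Both theorems follow by substitution, with $\rho=\sqrt T$.

\appendix
\section{Regret Analysis}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Each $a_{t,i}$ lies in $\cA_t$, so $\Psi_t(A_t)\le\Psi_t(a_{t,i})$. Together with
the definition of $Z_t$, this gives
\[
\Psi_t(A_t)\,w_t(a_{t,i})\;\le\;\tf_t-\hmu_t(a_{t,i})
\;\le\;(\tf_t-\tf_{t,i})+Z_t(\ttheta_{t,i})\,w_t(a_{t,i}).
\]
Sum over $i$. The terms $\tf_t-\tf_{t,i}$ add up to zero, and dividing by
$\sum_iw_t(a_{t,i})$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put
\[
Q_t=\frac12Z_t(\theta)+\frac12\sum_{i=1}^mp_{t,i}Z_t(\ttheta_{t,i}),
\qquad Q=\max_{t\in\cT}Q_t\ge0 .
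\]
By Lemma~\ref{lem:avg}, for $t\in\cT$,
\[
\tf_t-f_\theta(A_t)
=\Psi_t(A_t)\,w_t(A_t)+\hmu_t(A_t)-f_\theta(A_t)\le2Q\,w_t(A_t).
\]
By \eqref{eq:match}, $\E\tf_t=\E f_\theta(A_t^*(\theta))$, so the expectation of
the left side is the Bayes regret of step $t$. Summing and using (ii), we see that
the steps in $\cT$ contribute at most $2W\,\E Q$.

The function $\phi$ is convex and positive, and (i) gives $p_{t,i}\le\rho/m$ and
$\rho\ge1$. Hence, by Jensen's inequality,
\[
\phi(\E Q)\le\E\,\phi(Q)\le\sum_{t\in\cT}\E\,\phi(Q_t)
\le\sum_{t\in\cT}\E\Bigl[\frac12\phi(Z_t(\theta))
+\frac{\rho}{2m}\sum_{i=1}^m\phi(Z_t(\ttheta_{t,i}))\Bigr]
\le\rho TM ,
\]
where the last step uses \eqref{eq:match} and (iii). Therefore
$\E Q\le b+c\sqrt{\log(\rho TM)}$.
\end{proof}

\subsection{Final Step of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
The first $K$ steps cost at most $K$, so assume $T>K$ and take
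$\cT=\{K+1,\dots,T\}$. Since $1\le N_t(a)\le T$, condition (i) holds with
$\rho=\sqrt T$. If arm $a$ is played $n_a$ times in all, then
\[
\sum_{t\in\cT}w_t(A_t)=\sum_{a=1}^K\sum_{j=1}^{n_a-1}\frac1{\sqrt j}
\le2\sum_{a=1}^K\sqrt{n_a}\le2\sqrt{KT},
\]
so (ii) holds with $W=2\sqrt{KT}$.

For (iii), fix $a$ and apply Lemma~\ref{lem:std}(a) with $d=1$, $r=1/2$ and
$x_s=\mathbf 1\{A_s=a\}$. For $t\in\cT$ we have $G_t=N_t(a)(\hmu_t(a)-\theta_a)$
and $V_t=1+N_t(a)\le2N_t(a)$, so
\[
\E\exp\bigl(N_t(a)(\hmu_t(a)-\theta_a)^2\bigr)\le\E\exp(2G_t^2/V_t)\le\sqrt T .
\]
Summing over $a$ gives $\E\exp(Z_t(\theta)^2)\le K\sqrt T$. Thus (iii) holds with
$b=0$, $c=1$ and $M=K\sqrt T$. Proposition~\ref{prop:main} now bounds the regret of
the steps in $\cT$ by $4\sqrt{KT\log(KT^2)}$, and $KT^2\le T^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Take $\cT=\{1,\dots,T\}$ and $x_s=X(A_s)$. The features have unit norm, so
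$I\preceq V_t\preceq TI$ and $T^{-1/2}\le w_t(a)\le1$. Thus (i) holds with
$\rho=\sqrt T$. Lemma~\ref{lem:std}(b) is condition (ii) with
$W=\sqrt{2Td\log(1+T/d)}$.

Since $\hat\theta_t-\theta=V_t^{-1}(G_t-\theta)$, the Cauchy--Schwarz inequality
gives
\[
Z_t(\theta)\le\|G_t-\theta\|_{V_t^{-1}}\le\|G_t\|_{V_t^{-1}}+S .
\]
By Lemma~\ref{lem:std}(a), condition (iii) holds with $b=S$, $c=\sqrt2\,r$ and
$M=(1+T/d)^{d/2}$. As $2\log(\rho TM)=3\log T+d\log(1+T/d)$,
Proposition~\ref{prop:main} gives the stated bound.
\end{proof}

\subsection{Deferred Proof of Lemma~\ref{lem:std}}

The argument is the standard one \citep{dkl,dhk,aps}.

\begin{proof}
The trace of $V_t$ is at most $d+t-1$. The AM--GM inequality for its eigenvalues
gives
\begin{equation}\label{eq:det}
\det V_t\le\bigl(1+(t-1)/d\bigr)^d .
\end{equation}

(a) Fix $\lambda\in\R^d$. Applying \eqref{eq:noise} at steps $t-1,\dots,1$ in turn,
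\[
\E\exp\Bigl(\frac1r\langle\lambda,G_t\rangle
-\frac12\sum_{s<t}\langle\lambda,x_s\rangle^2\Bigr)\le1 .
\]
Integrate against the standard Gaussian density in $\lambda$. By Tonelli's theorem
and completing the square,
\[
1\ge\E\int_{\R^d}
\exp\Bigl(\frac1r\langle\lambda,G_t\rangle-\frac12\|\lambda\|_{V_t}^2\Bigr)
\frac{\mathrm d\lambda}{(2\pi)^{d/2}}
=\E\,\frac{\exp\bigl(\|G_t\|^2_{V_t^{-1}}/(2r^2)\bigr)}{\sqrt{\det V_t}} .
\]
Now use \eqref{eq:det}.

(b) Let $u_t=\|x_t\|^2_{V_t^{-1}}\in[0,1]$. Then $\det V_{t+1}=(1+u_t)\det V_t$ and
$u_t\le2\log(1+u_t)$, so $\sum_{t\le T}u_t\le2\log\det V_{T+1}$. The claim follows
from \eqref{eq:det} and $\sum_{t\le T}\sqrt{u_t}\le(T\sum_{t\le T}u_t)^{1/2}$.
\end{proof}

\subsection{The Norm Assumption}\label{app:norm}

The proofs of the theorems are now complete. We add a comment on the unit norms in
Theorem~\ref{thm:lin}, which \citet{bf} expected to be unnecessary.

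Suppose only that $0<\|X(a)\|_2\le1$. Conditions (ii) and (iii) are unaffected, and
(i) was used only to obtain $p_{t,i}\le\rho/m$ with $\rho\ge1$. This always holds
for $\rho=m$. If all norms are at least $\ell>0$, it also holds for
$\rho=\sqrt T/\ell$. With either choice, Theorem~\ref{thm:lin} remains true when
$3\log T$ is replaced by $2\log(\rho T)$. So for fixed $m$ the assumption is indeed
unnecessary, as one can also see from Proposition~2 of \citet{bf}. However, no
sublinear bound is uniform in both $m$ and $\ell$.

\begin{example}
Let $d=1$, let $\theta$ be uniform on $\{-1,1\}$, and let the noise be standard
Gaussian. Given $m\ge2$, offer two actions, with features $1$ and $1/m$. The
optimal reward is $1$ if $\theta=1$ and $-1/m$ if $\theta=-1$. If at least one of
the $m$ samples equals $1$, then $m\tf_t\ge1-(m-1)/m>0$. In that case TS-UCB plays
feature $1$, because $\Psi_t(a)=\sqrt{V_t}\,(\tf_t/X(a)-\hat\theta_t)$.

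Let $q_t>0$ be the posterior probability of $\theta=1$ at step $t$ for an agent who
always plays feature $1$. The law of $(q_t)$ does not depend on $m$. Given
$\theta=-1$, TS-UCB plays feature $1$ at all $T$ steps with probability at least
\[
\E\Bigl[\,\prod_{t=1}^T\bigl(1-(1-q_t)^m\bigr)\Bigm|\theta=-1\Bigr],
\]
which tends to $1$ as $m\to\infty$ by dominated convergence. Each such play costs
$1-1/m$. Hence $\liminf_{m\to\infty}\BReg(T)\ge T/2$ along these instances,
although $d=S=L=r=1$ throughout.
\end{example}

\end{document}
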